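\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Zcal}{\mathcal{Z}}
\DeclareMathOperator{\TV}{TV}
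\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[The H\"older threshold for the Lindeberg principle]{Deep Neural Networks without Biases:\\ The exact H\"older threshold for the Lindeberg principle at a fixed input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a fully connected network with $L\ge2$ hidden layers, zero biases, a Gaussian first layer and general i.i.d.\ weights in the other layers, at one fixed non-zero input. Giovagnini, Kotitsas and Romito showed that replacing the weights by Gaussian ones costs $O(n^{-1/2})$, where $n$ is the smallest hidden width, if the activation is of class $C_b^{3\cdot2^{L-1}}$. We prove that this rate holds for all bounded $\alpha$-H\"older activations and all weight laws with three moments if and only if $\alpha^L+2\alpha\ge1$. Below this threshold the worst-case exponent is exactly $(\alpha+\alpha^L)/(2-2\alpha)$. For activations of bounded variation outside a compact interval we find a second exact exponent, with threshold $\alpha^{L-1}+2\alpha\ge1$. The upper bounds hold for the $1$-Wasserstein distance to the Gaussian limit, and for the $2$-Wasserstein distance given four moments. The lower bounds hold along a sequence of widths, for $\pm1$ weights and activations built from a Cantor function.
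\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A wide neural network with independent random weights is close to a Gaussian process, and this process depends on the law of the hidden weights only through their variance. This universality is what allows computations made with Gaussian weights to be used for other initializations, including discrete ones. The subject of this paper is the regularity of the activation function that is needed for universality to hold at the speed of the central limit theorem.

The Gaussian limit was found by Neal \cite{Neal} for one hidden layer and extended to deep networks in \cite{Lee,Matthews}. For Gaussian weights, rates of convergence were proved in \cite{BT} and sharpened in \cite{FHMNP,Trevisan,CP}. Each layer is then conditionally Gaussian, which smooths out irregularities of the activation.

For general weights, convergence was proved by Hanin \cite{Hanin}, and bounds at the level of processes were given in \cite{BGRS}. Let $L$ be the number of hidden layers and $n$ the smallest hidden width. For Lipschitz activations, weights with all moments and finitely many inputs, Balasubramanian and Ross \cite{BR} obtained the rate $n^{-6^{-L}+\varepsilon}$ in the $1$-Wasserstein distance, with no need for biases. Celli \cite{Celli} obtained $n^{-1/2}$ for Lipschitz activations, with Gaussian biases and a number of moments exponential in $L$; Remark 11 there indicates how the biases could be traded for a condition on the derivative of the activation.

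Our starting point is the Lindeberg principle of Giovagnini, Kotitsas and Romito \cite{GKR}. At one input, and with only three moments, they replace all the weights by Gaussian ones at a cost $O(n^{-1/2})$. With Gaussian biases they use three derivatives of the activation. Without biases their recursion doubles the number of derivatives at each layer, and they assume $3\cdot2^{L-1}$ of them. This raises two questions. How much regularity does a network without biases need? Does the answer really depend on the depth?

We answer both, for bounded activations and a fixed non-zero input. The required H\"older exponent is the root $\alpha_L\in(0,1)$ of
\[
\alpha^L+2\alpha=1 .
\]
Thus $\alpha_2=\sqrt2-1$, $\alpha_3\approx0.453$, $\alpha_4\approx0.475$, and $\alpha_L\uparrow1/2$. Each additional layer does require more regularity, but half a derivative is enough at every depth. For $\alpha<\alpha_L$ we construct $\alpha$-H\"older activations for which the rate $n^{-1/2}$ fails, even for the test function $\cos$, and we prove that these examples give the exact worst-case exponent. If the activation has bounded variation outside a compact interval, the threshold moves by exactly one layer, to $\alpha_{L-1}$, where $\alpha_1=1/3$.

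The bounds for general weights quoted above all assume at least Lipschitz continuity. Our upper bounds also improve on them for smooth bounded activations without biases: given four moments, the $2$-Wasserstein bound $n_L^{-1/2}+(\sum_{k<L}n_k^{-1/2})^{1/4}$ of \cite[Theorem 2.5]{GKR} becomes $n^{-1/2}$. On the other hand, our constants depend on the input, whereas the switching estimates of \cite{GKR} are uniform in it, and we do not treat several inputs at once.

The obstruction that we find is arithmetic, and the upper bounds borrow from the theory of weighted sums of independent variables. That random coefficients can remove lattice effects from the central limit theorem was shown by Klartag and Sodin \cite{KS}. Polynomial separation of a characteristic function from modulus one is the weak Cram\'er condition of Angst and Poly \cite{AP}; see also \cite{BobD}. Our level-set argument goes back to Hal\'asz \cite{Halasz}, in the form developed in \cite{RV,FS}. What we add is that H\"older continuity of the activation forces a weak Cram\'er condition on a definite range of frequencies, that this range can be followed through the layers, and that a Cantor function is extremal in all layers at once.

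\bigskip
\textbf{Section \ref{sec:setup}} states the results and \textbf{Section \ref{sec:idea}} explains where the exponents come from. \textbf{Section \ref{sec:tech}} contains the main technical estimate. The upper bounds are deduced in \textbf{Section \ref{sec:upper}}, and the examples are constructed in \textbf{Section \ref{sec:lower}}. A standard smoothing lemma is proved in the appendix.

\section{The setup and main results}\label{sec:setup}

We use the zero-bias model of \cite{GKR}.

\begin{definition}\label{def:net}
Given positive integers $L,n_0,\dots,n_{L+1}$ and an activation $\sigma:\R\to\R$, acting on vectors coordinatewise, the \textbf{network with zero biases} is defined at $x\in\R^{n_0}$ by
\[
z^{(1)}=W^{(1)}x,\qquad z^{(\ell)}=W^{(\ell)}\sigma(z^{(\ell-1)}),\quad \ell=2,\dots,L+1,
\]
where $W^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$. We put $n=\min\{n_1,\dots,n_L\}$.
\end{definition}

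\begin{assumption}\label{ass}
The input $x\ne0$ and the constant $C_W>0$ are fixed. All weights are independent. The entries of $W^{(1)}$ are centered Gaussian with variance $C_W/n_0$. For $\ell\ge2$ the entries of $W^{(\ell)}$ are distributed as $(C_W/n_{\ell-1})^{1/2}w$, where the law $\mu$ of $w$ has mean zero, variance one and a finite third absolute moment.
\end{assumption}

Let $\tilde z^{(L+1)}$ be the output of the same network with $\mu$ standard Gaussian. Let $\Ncal_q$ be the centered Gaussian law on $\R$ with variance $q$. The infinite-width limit $\Zcal^{(L+1)}$ has $n_{L+1}$ independent coordinates of law $\Ncal_{K_{L+1}}$, where
\[
K_1=C_W|x|^2/n_0,\qquad K_{\ell+1}=C_W\int\sigma^2\,d\Ncal_{K_\ell}.
\]

For $0<\alpha<1$, let $C_b^\alpha$ be the class of bounded, globally $\alpha$-H\"older functions on $\R$. We call $\sigma$ \textbf{tame} if it has bounded variation outside some compact interval. For $L\ge2$ define
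\begin{equation}\label{eq:beta}
\beta_L=\frac{\alpha+\alpha^L}{2(1-\alpha)},\qquad
\beta_L^*=\frac{\alpha+\alpha^L}{2(1-\alpha)(1-\alpha^{L-1})}.
\end{equation}
Both decrease strictly with $L$. Our first result gives the upper bounds.

\begin{theorem}\label{thm:upper}
Let $L\ge2$, $0<\alpha<1$, $1\le p\le2$ and $\sigma\in C_b^\alpha$. Suppose that \textbf{Assumption \ref{ass}} holds and that $\E|w|^{p+2}<\infty$. Then
\[
\Wcal_p\bigl(z^{(L+1)},\Zcal^{(L+1)}\bigr)\le C\,n^{-\min\{1/2,\,\beta_L\}},
\]
where $C$ does not depend on $n_1,\dots,n_L$. If $\sigma$ is tame, the same bound holds with $\beta_L^*$ in place of $\beta_L$.
\end{theorem}

The fourth moment for $p=2$ is used only in the last layer, where it also enters the proof of \cite[Lemma 5.2]{GKR}. The exponent $1/2$ cannot be exceeded in general: for $\sigma\equiv1$ and $\pm1$ weights the output lies on a lattice of mesh comparable to $n_L^{-1/2}$. Our second result shows that $\beta_L$ and $\beta_L^*$ cannot be improved either.

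\begin{theorem}\label{thm:lower}
Let $L\ge2$ and $0<\alpha<1$, and let \textbf{Assumption \ref{ass}} hold with $\mu$ uniform on $\{-1,1\}$.
\begin{enumerate}
\item[(i)] If $\beta_L<\beta<1/2$, there is $\sigma\in C_b^\alpha$ such that, for infinitely many $n$, the networks with $n_1=\dots=n_L=n$ satisfy
\begin{equation}\label{eq:lower}
\begin{aligned}
\E\cos z_1^{(L+1)}-\E\cos\Zcal_1^{(L+1)}&\ge n^{-\beta},\\
\E\cos z_1^{(L+1)}-\E\cos\tilde z_1^{(L+1)}&\ge n^{-\beta}.
\end{aligned}
\end{equation}
\item[(ii)] If $\beta_L^*<\beta<1/2$, then $\sigma$ can moreover be taken constant outside $[0,1]$.
\end{enumerate}
\end{theorem}

The activation in \textbf{Theorem \ref{thm:lower}} is a single function, independent of the width. Since $\cos$ is $1$-Lipschitz, \eqref{eq:lower} also bounds every $\Wcal_p$ from below. Together the two theorems identify the regularity needed, at a fixed non-zero input, in the Lindeberg principle \cite[Theorem 2.7]{GKR}.

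\begin{corollary}\label{cor}
Let $L\ge2$ and $0<\alpha<1$, and fix $x\neq0$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\sigma\in C_b^\alpha$, every $\mu$ as in \textbf{Assumption \ref{ass}} and every $F\in C_b^\infty(\R^{n_{L+1}})$, there is $C$ such that, for all hidden widths,
\[
\bigl|\E F(z^{(L+1)})-\E F(\tilde z^{(L+1)})\bigr|\le C\sum_{k=1}^L\frac1{\sqrt{n_k}}.
\]
\item[(b)] The same holds for every Lipschitz $F$.
\item[(c)] $\alpha^L+2\alpha\ge1$.
\end{enumerate}
If \textup{(a)} and \textup{(b)} are restricted to tame $\sigma$, they are equivalent to $\alpha^{L-1}+2\alpha\ge1$.
\end{corollary}

\subsection{Frequently used notation}
\begin{itemize}
\item Replacing $\sigma$ by $\sqrt{C_W}\,\sigma$, we take $C_W=1$ in the layers $\ell\ge2$. The number $K_1>0$ is arbitrary. We write $M=\|\sigma\|_\infty$, and $H$ for the H\"older constant of $\sigma$.
\item $A\lesssim B$ means $A\le CB$ with $C$ independent of the hidden widths, and $A\asymp B$ means $A\lesssim B\lesssim A$.
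\item $\Wcal_p$ is the $p$-Wasserstein distance for the Euclidean norm. For a random variable $Y$ we write $\|Y\|=(\E|Y|^2)^{1/2}$.
\item We write $\nu(f)=\int f\,d\nu$ and $\hat\nu(t)=\int e^{itz}\nu(dz)$. The total variation of a function $f$ is $\TV(f)$, and $|I|$ is the Lebesgue measure of a set $I$.
\item We fix an even real Schwartz function $\chi$ with $\hat\chi=1$ on $[-1/2,1/2]$ and $\hat\chi=0$ outside $[-1,1]$, and put $\chi_R(z)=R\chi(Rz)$. Convolution is denoted by $\star$.
\end{itemize}

\section{Idea of the proof}\label{sec:idea}

Let $\Fcal_\ell$ be generated by $W^{(1)},\dots,W^{(\ell)}$, with $\Fcal_0$ trivial. Given $\Fcal_{\ell-1}$, the coordinates of $z^{(\ell)}$ are i.i.d. Let $\nu_\ell$ be their conditional law and $q_\ell$ its variance, so that
\[
\nu_1=\Ncal_{K_1},\qquad q_1=K_1,\qquad q_{\ell+1}=\frac1{n_\ell}\sum_{j=1}^{n_\ell}\sigma(z_j^{(\ell)})^2 .
\]
As in \cite{GKR}, the problem reduces to comparing $q_{L+1}$ with $K_{L+1}$. The law of the weights enters this comparison through
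\begin{equation}\label{eq:E}
\Ecal_\ell=\bigl\|\nu_\ell(\sigma^2)-\Ncal_{q_\ell}(\sigma^2)\bigr\|,\qquad \ell=2,\dots,L .
\end{equation}
The central limit theorem in $\Wcal_1$ gives only $\Ecal_\ell\lesssim n^{-\alpha/2}$. The next three paragraphs explain informally why the truth is different.

Suppose that the weights are $\pm1$, the widths equal $n$, and the activations of one layer all lie in $h\Z$. The next layer then lies in $\delta\Z$, with $\delta=h/\sqrt n$. An $\alpha$-H\"older function can vanish on $\delta\Z$ and have average of order $\delta^\alpha$, which creates an error of that size. A non-constant one can also map $\delta\Z$ into $\delta^\alpha\Z$, which passes the lattice on. The meshes therefore evolve by
\[
\delta_{\ell+1}=n^{-1/2}\delta_\ell^\alpha .
\]

To start this recursion, the activations of the Gaussian first layer must lie in some $h\Z$. A H\"older function needs a length $h^{1/\alpha}$ to climb a step of height $h$, and a staircase of variation $V$ has $V/h$ steps. All $n$ neurons can miss these steps only if $nVh^{(1-\alpha)/\alpha}\lesssim1$. Taking $V\asymp1$ and the largest such $h$ gives $\delta_L^\alpha=n^{-\beta_L}$.

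However, the same activation must also detect the last lattice, and the oscillations that do so have variation $\delta_L^{\alpha-1}$. They can be placed far from the origin, where the first layer does not reach but a layer of larger variance does. For a tame activation this is impossible. Then $V=\delta_L^{\alpha-1}$, and solving for $\delta_L$ gives $\beta_L^*$.

For the upper bounds we replace the mesh by the smallest scale on which $\nu_\ell$ gives every interval a fair share of mass. We control this scale through characteristic functions, using the following lemma, proved in \textbf{Appendix \ref{app}}.

\begin{lemma}\label{lem:smooth}
Let $\rho$ be a probability measure on $\R$ with finite variance, and let $q\ge q_*>0$. Put $\Gamma(t)=\hat\rho(t)-e^{-qt^2/2}$, and let $X(R)$ be the sum of the $L^1[-R,R]$ and $L^2[-R,R]$ norms of $|\Gamma|+|\Gamma'|$. There is $C_0$, depending only on $q_*$ and $\chi$, such that the following hold for $R\ge1$.
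\begin{enumerate}
\item[(a)] If $g$ is bounded and $g=g\star\chi_{2R}$, then
\[
|\rho(g)-\Ncal_q(g)|\le C_0\min\{\|g\|_\infty,\|g\|_{L^1}\}\,X(2R).
\]
\item[(b)] For every bounded interval $I$,
\[
|\rho(I)-\Ncal_q(I)|\le C_0\bigl(|I|+R^{-1}\bigr)X(R)+C_0R^{-1}.
\]
\end{enumerate}
\end{lemma}

\section{Propagation of the resolution}\label{sec:tech}

The purpose of this section is to prove the following estimate, which needs only three moments.

\begin{theorem}\label{thm:tech}
Let $\sigma\in C_b^\alpha$ and let \textbf{Assumption \ref{ass}} hold. For $2\le\ell\le L$ we have $\Ecal_\ell\lesssim n^{-\min\{1/2,\beta_\ell\}}$. If $\sigma$ is tame, then $\Ecal_\ell\lesssim n^{-\min\{1/2,\beta_\ell^*\}}$.
\end{theorem}

We may assume that $\sigma$ is not constant, since otherwise $\Ecal_\ell=0$, and that $n$ is large, since $\Ecal_\ell\le M^2$. Fix a compact interval $J$ on which $\sigma$ is not constant. In the tame case, choose it so that $\sigma$ has bounded variation outside $J$.

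\begin{definition}
For $\kappa>0$, the \textbf{resolution} of a probability measure $\nu$ is
\[
\Delta_\kappa(\nu)=\sup\bigl\{|I|:\ I\subset J\text{ an open interval},\ \nu(I)<\kappa|I|\bigr\},
\]
with $\sup\emptyset=0$. Intervals with rational endpoints give the same supremum, so $\Delta_\kappa$ is measurable.
\end{definition}

For $h>0$, let $\mathsf N(h)$ be the largest number of intervals $[y,y']\subset J$ with disjoint interiors and $|\sigma(y')-\sigma(y)|\ge h$. It is finite by uniform continuity. Set
\begin{equation}\label{eq:param}
\gamma=\frac{1-\alpha}\alpha,\qquad \eta=n^{-1/\gamma},\qquad V=1+\eta\,\mathsf N(\eta),\qquad U=(nV)^{1/\gamma}.
\end{equation}
The number $V$ measures the variation of $\sigma$ visible at height $\eta$. It depends on $n$, and no implied constant depends on it.

Let $\varphi$ be the characteristic function of $\mu$. Because $\mu$ has three moments, there are $u_0,C_\mu>0$ such that
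\begin{equation}\label{eq:taylor}
\varphi(u)=e^{-u^2/2+r(u)},\qquad |r(u)|\le C_\mu|u|^3,\qquad |r'(u)|\le C_\mu u^2\qquad(|u|\le u_0).
\end{equation}
Fix $s_0\in(0,1]$ with $Ms_0\le\min\{u_0,1/(4C_\mu)\}$. Let $\tilde w$ be the difference of two independent copies of $w$, and fix $D\ge1$ with $\P(1/D\le|\tilde w|\le D)>0$. To a probability measure $\nu$ we associate
\begin{equation}\label{eq:psi}
\psi(s)=\int\bigl(1-|\varphi(s\sigma)|^2\bigr)\,d\nu=\E\int\bigl(1-\cos(s\tilde w\sigma)\bigr)\,d\nu .
\end{equation}
Since $2\psi(s)=\E\int|1-e^{is\tilde w\sigma}|^2d\nu$, the function $\sqrt\psi$ is even and subadditive.

\begin{lemma}\label{lem:cross}
Put $\zeta=\gamma(1-\alpha)/2$. There is $d_0>0$, and for every $\kappa>0$ there is $v>0$, both independent of $n$ and $\nu$, with the following property. Suppose that $\Delta=\Delta_\kappa(\nu)\le d_0$, and let $S=\min\{U,\Delta^{-\alpha}/(HD)\}$, where $0^{-\alpha}=\infty$. Then $\nu(\sigma^2)\ge v$ and
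\[
\psi(s)\ge vs^2\quad(|s|\le s_0),\qquad n\psi(s)\ge v\,(S/|s|)^\zeta\quad(s_0\le|s|\le S).
\]
\end{lemma}

\begin{proof}
Let $B=4\pi D$, let $h_0>0$ be the oscillation of $\sigma$ on $J$, and let $u_1=\max\{1,B/h_0\}$. We may take $s>0$.

\emph{Bounded frequencies.} The function $g_u(z)=(1-\cos(u\sigma(z)))/u^2$, with $g_0=\sigma^2/2$, is jointly continuous on $[-Du_1,Du_1]\times J$. No $g_u$ vanishes identically on $J$, because $\sigma(J)$ is a non-degenerate interval. By compactness there are $c,d_0>0$ such that each $g_u$ is at least $c$ on some open subinterval of $J$ of length $2d_0$. Hence $\nu(g_u)\ge2c\kappa d_0$. Taking $u=0$, and then $u=s\tilde w$ in \eqref{eq:psi}, we get
\begin{equation}\label{eq:small}
\nu(\sigma^2)\gtrsim1,\qquad \psi(s)\gtrsim s^2\quad(s\le u_1).
\end{equation}

\emph{Counting crossings.} Let $h>0$ and $4\pi/h\le u\le\Delta^{-\alpha}/H$. On each of the $\mathsf N(h)$ intervals defining $\mathsf N(h)$, the range of $u\sigma$ has length at least $uh\ge4\pi$. It therefore contains at least $(uh-3\pi)/(2\pi)\ge uh/(8\pi)$ of the bands $[\pi/2,3\pi/2]+2\pi k$, $k\in\Z$.

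For each such band, continuity gives an open subinterval which $u\sigma$ maps into the band, and whose endpoints go to the two ends of the band. All these subintervals are disjoint. Each has length at least $(\pi/(Hu))^{1/\alpha}>\Delta$, so its $\nu$-mass is at least $\kappa$ times its length. As $1-\cos(u\sigma)\ge1$ on them,
\[
\int(1-\cos(u\sigma))\,d\nu\ge\kappa\,\mathsf N(h)\,\frac{uh}{8\pi}\Bigl(\frac{\pi}{Hu}\Bigr)^{1/\alpha}\gtrsim h\mathsf N(h)\,u^{-\gamma}.
\]
By \eqref{eq:psi}, $\psi(s)\gtrsim h\mathsf N(h)s^{-\gamma}$ for $B/h\le s\le S$. Write $y=\eta s$. Using this with $h=h_0$ together with \eqref{eq:small}, and then with $h=\eta$, we obtain
\begin{align}
n\psi(s)&\gtrsim y^{-\gamma}&&(s_0\le s\le S),\label{eq:c1}\\
n\psi(s)&\gtrsim Vy^{-\gamma}=(U/s)^\gamma&&(B/\eta\le s\le S).\label{eq:c2}
\end{align}

\emph{Joining the two ranges.} Let $s_0\le s\le S$, and note that $\zeta\le\gamma$. If $S\le2B/\eta$, the claim follows from \eqref{eq:c1}. If $s\ge B/\eta$, it follows from \eqref{eq:c2}. In the remaining case let $k=\lceil B/y\rceil$, so that $B/\eta\le ks\le2B/\eta<S$. Subadditivity and \eqref{eq:c2} give $n\psi(s)\ge n\psi(ks)/k^2\gtrsim Vy^2$. Take the geometric mean of this bound and \eqref{eq:c1}, with weights $\theta=(1-\alpha)/2$ and $1-\theta$. Since $2\theta-\gamma(1-\theta)=-\gamma\theta$,
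\[
n\psi(s)\gtrsim(Vy^{-\gamma})^\theta=(U/s)^\zeta\ge(S/s)^\zeta.\qedhere
\]
\end{proof}

We now study one layer. Fix $\kappa$, and let $\nu,v,S$ be as in \textbf{Lemma \ref{lem:cross}}. Let $m\ge n$, and let $a_1,\dots,a_m$ be the values of $\sigma$ at independent samples of $\nu$. Let $\rho$ be the law of $m^{-1/2}\sum_jw_ja_j$ given $(a_j)$, where the $w_j$ are i.i.d.\ with law $\mu$ and independent of $(a_j)$. Put
\[
q=\frac1m\sum_{j=1}^ma_j^2,\qquad G=\{q\ge v/2\},\qquad T=\sqrt n\,S .
\]
Chebyshev's inequality gives $\P(G^c)\lesssim1/n$. Also $T\gtrsim\sqrt n$, so $T$ is large. Let $X(R)$ be as in \textbf{Lemma \ref{lem:smooth}}, which we apply on $G$ with $q_*=v/2$. In the next two statements the constants may depend on $\kappa$, but not on $\nu,m,n$ or $R$.

\begin{lemma}\label{lem:fourier}
For $1\le R\le T/2$ there is a random variable $Y(R)\geq0$ such that $X(R)\le Cn^{-1/2}+Y(R)$ on $G$, and $\|Y(R)\|\lesssim(R/T)^2$.
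\end{lemma}

\begin{proof}
Let $|t|\le s_0\sqrt m$. By \eqref{eq:taylor}, $\hat\rho(t)=\exp(-qt^2/2+Q(t))$, where
\[
|Q(t)|\le\frac{C_\mu Mq|t|^3}{\sqrt m}\le\frac{qt^2}4,\qquad |Q'(t)|\le\frac{C_\mu Mqt^2}{\sqrt m}.
\]
Hence $|\Gamma|\le|Q|e^{-qt^2/4}$, and $\Gamma'=-qt\Gamma+Q'\hat\rho$. For $|t|>s_0\sqrt m$ we bound $e^{-qt^2/2}$ and its derivative using $1\le|t|/(s_0\sqrt m)$. It follows that on $G$, for all $t$,
\[
|\Gamma(t)|+|\Gamma'(t)|\le Cn^{-1/2}(1+t^4)e^{-vt^2/8}+\Theta(t),
\]
where $\Theta=(|\hat\rho|+|\hat\rho'|)\one_{\{|t|>s_0\sqrt m\}}$. Let $Y(R)$ be the sum of the $L^1[-R,R]$ and $L^2[-R,R]$ norms of $\Theta$. This gives the first claim.

Since $\varphi'(u)=i\E[w(e^{iuw}-\varphi(u))]$, we have $|\varphi'|^2\le1-|\varphi|^2$. With $\varphi_j=\varphi(ta_j/\sqrt m)$, the Cauchy--Schwarz inequality then gives
\[
|\hat\rho'(t)|^2\le M^2\sum_j(1-|\varphi_j|^2)\prod_{i\ne j}|\varphi_i|^2 .
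\]
Put $\Psi(t)=m\psi(t/\sqrt m)$. By independence of the $a_j$,
\[
\E|\hat\rho|^2=(1-\Psi/m)^m\le e^{-\Psi},\qquad
\E|\hat\rho'|^2\le M^2\Psi(1-\Psi/m)^{m-1}\le eM^2\Psi e^{-\Psi}.
\]
Thus $\|\Theta(t)\|\lesssim e^{-\Psi(t)/4}$. By Minkowski's inequality and Fubini's theorem,
\begin{equation}\label{eq:I}
\|Y(R)\|\lesssim\mathcal I+\mathcal I^{1/2},\qquad \mathcal I=\int_{s_0\sqrt m<|t|\le R}e^{-\Psi(t)/4}\,dt .
\end{equation}

\textbf{Lemma \ref{lem:cross}} and $m\ge n$ give
\[
\Psi(t)\ge vt^2\quad(|t|\le s_0\sqrt m),\qquad \Psi(t)\ge v(T/|t|)^\zeta\quad(s_0\sqrt m\le|t|\le T).
\]
For $\lambda>0$ let $E_\lambda=\{|t|\le T/2:\Psi(t)\le\lambda\}$. If $t,t'\in E_\lambda$, then $\Psi(t-t')\le4\lambda$ by subadditivity. So either $|t-t'|\le(4\lambda/v)^{1/2}$ or $|t-t'|\ge T(v/(4\lambda))^{1/\zeta}$. Cut $[-T/2,T/2]$ into $O(1+\lambda^{1/\zeta})$ intervals shorter than the latter distance. Each meets $E_\lambda$ in a set of diameter $O(\sqrt\lambda)$. Therefore $|E_\lambda|\lesssim\sqrt\lambda(1+\lambda^{1/\zeta})$, and
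\[
\int_{|t|\le T/2}e^{-\Psi(t)/8}\,dt=\frac18\int_0^\infty e^{-\lambda/8}|E_\lambda|\,d\lambda\lesssim1 .
\]
On the domain of integration in \eqref{eq:I} we have $\Psi\ge v(T/R)^\zeta$. Hence $\mathcal I\lesssim e^{-v(T/R)^\zeta/8}\lesssim(R/T)^4$.
\end{proof}

\begin{proposition}\label{prop:step}
There is $\kappa'>0$, independent of $\nu,m,n$, such that for large $n$
\begin{align}
\|\one_G\,\Delta_{\kappa'}(\rho)\|&\lesssim T^{-1},\label{eq:s1}\\
\|\one_G\,(\rho-\Ncal_q)(\sigma^2)\|&\lesssim n^{-1/2}+T^{-\alpha}.\label{eq:s2}
\end{align}
If $\sigma$ is tame, then also
\begin{equation}\label{eq:s3}
\|\one_G\,(\rho-\Ncal_q)(\sigma^2)\|\lesssim n^{-1/2}+\eta+V/T .
\end{equation}
\end{proposition}

\begin{proof}
Let $3\kappa'$ be the minimum of the density of $\Ncal_q$ over $J$ and $q\in[v/2,M^2]$. If $G$ holds and $X(R)\le\kappa'/C_0$, \textbf{Lemma \ref{lem:smooth}}(b) gives $\rho(I)\ge2\kappa'|I|-(\kappa'+C_0)/R$ for all intervals $I\subset J$. Then $\Delta_{\kappa'}(\rho)\le C_1/R$, for a constant which we take to satisfy $C_1\ge|J|$. For large $n$, \textbf{Lemma \ref{lem:fourier}} therefore gives
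\[
\P\bigl(G,\ \Delta_{\kappa'}(\rho)>C_1/R\bigr)\le\P\bigl(Y(R)>\kappa'/(2C_0)\bigr)\lesssim(R/T)^4\qquad(1\le R\le T/2).
\]
Since $\Delta_{\kappa'}(\rho)\le C_1$ always, integrating this tail proves \eqref{eq:s1}.

Let $f=\sigma^2$ and $f_R=f\star\chi_R$, so that $\|f-f_R\|_\infty\lesssim R^{-\alpha}$. Choose $k$ with $T/8<2^k\le T/4$, and write
\[
f=f_1+\sum_{i=1}^k(f_{2^i}-f_{2^{i-1}})+(f-f_{2^k}).
\]
By \textbf{Lemma \ref{lem:smooth}}(a) and \textbf{Lemma \ref{lem:fourier}}, the left-hand side of \eqref{eq:s2} is at most a constant times
\[
\sum_{i=0}^k2^{-i\alpha}\bigl(n^{-1/2}+(2^i/T)^2\bigr)+T^{-\alpha}\lesssim n^{-1/2}+T^{-\alpha}.
\]

For \eqref{eq:s3} we may assume $V\le T/4$. Mark the left endpoint of $J$. Then repeatedly mark the first point of $J$ at which $\sigma$ has moved by $\eta$ since the previous mark; this happens at most $\mathsf N(\eta)$ times. Finally mark the right endpoint. Let $\sigma_0$ interpolate $\sigma$ linearly between the marks and equal $\sigma$ outside $J$. Then $g=\sigma_0^2$ is continuous and
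\[
\|g\|_\infty\le M^2,\qquad\|f-g\|_\infty\lesssim\eta,\qquad\TV(g)\lesssim V .
\]
For any locally finite measure $\tau$, Fubini's theorem gives
\[
\int|g(z)-g(z-y)|\,\tau(dz)\le\TV(g)\sup\{\tau(I):I\text{ an interval},\ |I|=|y|\}.
\]
Put $g_R=g\star\chi_R$, and integrate this inequality against $|\chi_R(y)|\,dy$. We use it for Lebesgue measure, and for $\tau=\rho+\Ncal_q$ together with \textbf{Lemma \ref{lem:smooth}}(b). On $G$ we get
\[
\|g-g_R\|_{L^1}\lesssim\frac VR,\qquad(\rho+\Ncal_q)(|g-g_R|)\lesssim\frac VR\,(1+X(R)).
\]
Let $R_i=2^iV$, and now choose $k\ge0$ with $T/8<R_k\le T/4$. Decompose $g$ as before along $R_0,\dots,R_k$. Apply \textbf{Lemma \ref{lem:smooth}}(a) with the sup norm to $g_{R_0}$ and with the $L^1$ norm to the differences. On $G$,
\[
|(\rho-\Ncal_q)(g)|\lesssim X(2V)+\sum_{i=1}^k\frac V{R_i}X(2R_i)+\frac V{R_k}(1+X(R_k)).
\]
By \textbf{Lemma \ref{lem:fourier}}, $\|\one_G(\rho-\Ncal_q)(g)\|\lesssim n^{-1/2}+V/T$. This proves \eqref{eq:s3}.
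\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:tech}}]
Define $\delta_1=U^{-1/\alpha}$ and $\delta_{\ell+1}=n^{-1/2}\delta_\ell^\alpha$. Explicitly,
\begin{equation}\label{eq:delta}
\delta_\ell^{1-\alpha}=n^{-1/2}\,(V\sqrt n)^{-\alpha^{\ell-1}} .
\end{equation}
In particular $\delta_1\le\delta_2\le\dots\le n^{-1/2}$. We claim that, for $1\le\ell\le L$, there are constants $\kappa_\ell>0$ and events $\Omega_\ell\in\Fcal_{\ell-1}$ such that $\Delta_\ell=\Delta_{\kappa_\ell}(\nu_\ell)$ satisfies
\begin{equation}\label{eq:ind}
\P(\Omega_\ell^c)\lesssim1/n,\qquad\|\one_{\Omega_\ell}\Delta_\ell\|\lesssim\delta_\ell .
\end{equation}
For $\ell=1$, let $\kappa_1$ be the minimum on $J$ of the density of $\Ncal_{K_1}$. Then $\Delta_1=0$.

Assume \eqref{eq:ind} for some $\ell<L$, and let $\Omega'=\Omega_\ell\cap\{\Delta_\ell\le d_0\}$. By Chebyshev's inequality its complement has probability $O(1/n)$. On $\Omega'$, condition on $\Fcal_{\ell-1}$ and apply \textbf{Proposition \ref{prop:step}} with $\nu=\nu_\ell$ and $m=n_\ell$. Then $\rho=\nu_{\ell+1}$ and $q=q_{\ell+1}$. The scale $T$ is now $\Fcal_{\ell-1}$-measurable, and $T^{-1}\lesssim n^{-1/2}(\delta_1^\alpha+\Delta_\ell^\alpha)$. Jensen's inequality gives
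\[
\|\one_{\Omega'}T^{-1}\|\lesssim\delta_{\ell+1},\qquad\|\one_{\Omega'}T^{-\alpha}\|\lesssim\delta_{\ell+1}^\alpha .
\]
So \eqref{eq:s1} yields \eqref{eq:ind} for $\ell+1$, with $\kappa_{\ell+1}=\kappa'$ and $\Omega_{\ell+1}=\Omega'\cap G$.

The event $\Omega_{\ell+1}^c$ contributes $O(n^{-1/2})$ to $\Ecal_{\ell+1}$. Thus \eqref{eq:s2} and \eqref{eq:s3} show that, for $2\le\ell\le L$,
\begin{equation}\label{eq:two}
\Ecal_\ell\lesssim n^{-1/2}+\delta_\ell^\alpha,\qquad\text{and, if $\sigma$ is tame,}\qquad\Ecal_\ell\lesssim n^{-1/2}+\eta+V\delta_\ell .
\end{equation}
Since $V\ge1$, \eqref{eq:delta} gives $\delta_\ell^\alpha\le n^{-\beta_\ell}$. This is the first assertion.

Let $\sigma$ be tame. We may assume $\alpha<1/2$, because otherwise $\beta_\ell\ge1/2$. Put $a=\alpha^{\ell-1}$, so that $a<1-\alpha$. By \eqref{eq:delta}, $\delta_\ell^\alpha$ is a decreasing function of $V$ and $V\delta_\ell$ is an increasing one. At $V=n^{(1+a)/(2-2a)}$ both equal $n^{-\beta_\ell^*}$. Hence, whatever the value of $V$,
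\[
\min\{\delta_\ell^\alpha,V\delta_\ell\}\le n^{-\beta_\ell^*}.
\]
It remains to bound $\eta=n^{-\alpha/(1-\alpha)}$. If $\alpha\ge1/3$, then $\eta\le n^{-1/2}$. If $\alpha\le1/3$, then $(1+a)/(2-2a)\le1$, so $\eta\le n^{-\beta_\ell^*}$. The second assertion follows from \eqref{eq:two}.
\end{proof}

\section{Proof of \textbf{Theorem \ref{thm:upper}}}\label{sec:upper}

The case $\sigma\equiv0$ is trivial. Otherwise all the $K_\ell$ are positive. We first pass from the errors $\Ecal_\ell$ to the variances.

\begin{lemma}\label{lem:var}
For $1\le\ell\le L$ we have $\|q_{\ell+1}-K_{\ell+1}\|\lesssim n^{-1/2}+\sum_{k=2}^\ell\Ecal_k$.
\end{lemma}

\begin{proof}
Write
\[
q_{\ell+1}-K_{\ell+1}=\bigl(q_{\ell+1}-\nu_\ell(\sigma^2)\bigr)+(\nu_\ell-\Ncal_{q_\ell})(\sigma^2)+(\Ncal_{q_\ell}-\Ncal_{K_\ell})(\sigma^2).
\]
The first term has norm at most $M^2n_\ell^{-1/2}$, by conditional independence. The second has norm $\Ecal_\ell$, and vanishes for $\ell=1$. The map $q\mapsto\Ncal_q(\sigma^2)$ is bounded on $[0,\infty)$, and it is smooth on $(0,\infty)$, as one sees by differentiating the density. So the third term is at most $C|q_\ell-K_\ell|$ in absolute value. Since $q_1=K_1$, induction finishes the proof.
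\end{proof}

For the last layer we follow \cite[Lemma 5.2]{GKR} and use Rio's inequality \cite{Rio}; see also \cite{BobW}. If $1\le p\le2$ and $X_1,\dots,X_m$ are independent and centered, with total variance $q>0$, then
\begin{equation}\label{eq:rio}
\Wcal_p\Bigl(\sum_jX_j,\ \Ncal_q\Bigr)^p\le\frac{C_p}q\sum_j\E|X_j|^{p+2}.
\end{equation}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:upper}}]
Apply \eqref{eq:rio} given $\Fcal_L$. As $|\sigma|^{p+2}\le M^p\sigma^2$, we have almost surely
\begin{equation}\label{eq:last}
\Wcal_p(\nu_{L+1},\Ncal_{q_{L+1}})\lesssim n^{-1/2};
\end{equation}
this is trivial when $q_{L+1}=0$. Let $Z$ be a standard Gaussian vector in $\R^{n_{L+1}}$, independent of $\Fcal_L$. Given $\Fcal_L$, the coordinates of $z^{(L+1)}$ are independent. Using the quantile coupling in each of them, we get $\Wcal_p(z^{(L+1)},\sqrt{q_{L+1}}Z)\lesssim n^{-1/2}$. Moreover
\[
\Wcal_p\bigl(\sqrt{q_{L+1}}Z,\sqrt{K_{L+1}}Z\bigr)\le(n_{L+1}/K_{L+1})^{1/2}\,\|q_{L+1}-K_{L+1}\| .
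\]
By \textbf{Lemma \ref{lem:var}},
\begin{equation}\label{eq:final}
\Wcal_p\bigl(z^{(L+1)},\Zcal^{(L+1)}\bigr)\lesssim n^{-1/2}+\sum_{\ell=2}^L\Ecal_\ell .
\end{equation}
Since $\beta_\ell$ and $\beta_\ell^*$ decrease with $\ell$, \textbf{Theorem \ref{thm:tech}} completes the proof.
\end{proof}

\begin{remark}\label{rem:gauss}
For Gaussian weights $\Ecal_\ell=0$, so \eqref{eq:final} gives $\Wcal_1(\tilde z^{(L+1)},\Zcal^{(L+1)})\lesssim n^{-1/2}$ for every $\alpha$. The threshold also disappears if Gaussian biases of fixed positive variance are added. They replace $\sigma^2$ in \eqref{eq:E} by its convolution with a Gaussian density, which is Lipschitz, and \eqref{eq:rio} with $p=1$ then gives $\Ecal_\ell\lesssim n^{-1/2}$.
\end{remark}

\section{Proof of \textbf{Theorem \ref{thm:lower}} and \textbf{Corollary \ref{cor}}}\label{sec:lower}

The hypotheses of \textbf{Theorem \ref{thm:lower}} imply $\alpha<1/2$. For integers $k\ge0$ let $\Lambda_k=2^{-k}\Z$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,1\}$, and define
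\[
\mathsf c(z)=\P\Bigl(\sum_{j\ge1}\xi_j2^{-\lceil j/\alpha\rceil}\le z\Bigr),\qquad\omega_k(z)=\mathsf c\bigl(\dist(z,\Lambda_k)\bigr).
\]
Thus $\mathsf c$ is a Cantor function, and $\omega_k$ is a row of teeth of period $2^{-k}$ whose sides are copies of an initial piece of $\mathsf c$.

\begin{lemma}\label{lem:teeth}
The function $\mathsf c$ is $\alpha$-H\"older. For all integers $k,s\ge0$:
\begin{enumerate}
\item[(a)] $\omega_k$ vanishes on $\Lambda_k$, is at most $2\cdot2^{-\alpha k}$ everywhere, and is at least $2^{-\alpha k}/4$ on half of each period;
\item[(b)] $\omega_k(\Lambda_s)\subset\Lambda_{\lfloor\alpha s\rfloor}$;
\item[(c)] the proportion of each period on which $\omega_k\notin\Lambda_{\lfloor\alpha s\rfloor}$ is at most $4\cdot2^{-(1-\alpha)(s-k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Exactly $\lfloor\alpha s\rfloor$ of the first $s$ binary digits of the random sum are free, and the others are zero. Hence $\mathsf c(0)=0$, and the increment of $\mathsf c$ between consecutive points of $\Lambda_s$ is either $0$ or $2^{-\lfloor\alpha s\rfloor}$. On $[0,2^{-s}]$ it is the latter. As $\mathsf c$ is monotone, this gives the H\"older property, part (a), and $\mathsf c(\Lambda_s)\subset\Lambda_{\lfloor\alpha s\rfloor}$. Part (b) follows because $\dist(z,\Lambda_k)\in\Lambda_s$ whenever $z\in\Lambda_s$.

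Part (c) is trivial for $s\le k$. For $s>k$, the half period $[0,2^{-k-1}]$ consists of $2^{s-k-1}$ cells of $\Lambda_s$, and $\mathsf c$ increases on $2^{\lfloor\alpha s\rfloor-\lfloor\alpha(k+1)\rfloor}$ of them. On each of the others it is constant, with value in $\Lambda_{\lfloor\alpha s\rfloor}$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:lower}}]
We treat cases (i) and (ii) together.

\emph{Step 1: the scales.} Put $a=\alpha^{L-1}$. For $\varepsilon\in(0,1)$ let
\[
\vartheta=1+2\varepsilon\ \text{ in case (i)},\qquad\vartheta=\frac{2+2\varepsilon}{1-a}\ \text{ in case (ii)},\qquad b=\frac{\alpha(1+\vartheta a)}{2(1-\alpha)} .
\]
As $\varepsilon\to0$, $b$ tends to $\beta_L$ in case (i) and to $\beta_L^*$ in case (ii). Let $r=1/2$ if $L=2$. If $L\ge3$, let $r=\min\{1/2,\beta_{L-1}\}$ in case (i) and $r=\min\{1/2,\beta_{L-1}^*\}$ in case (ii). The exponents \eqref{eq:beta} decrease strictly with the depth, so we can fix $\varepsilon$ such that
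\begin{equation}\label{eq:eps}
b+\varepsilon<\min\{r,\beta\}.
\end{equation}

For a width $n=4^m$ define the integers
\[
s_1=\Bigl\lceil\frac{m(1+\vartheta)}{1-\alpha}\Bigr\rceil,\qquad s_{\ell+1}=\lfloor\alpha s_\ell\rfloor+m .
\]
Then $s_\ell=m(1+\vartheta\alpha^{\ell-1})/(1-\alpha)+O(1)$. Consequently
\begin{equation}\label{eq:scales}
2^{-\alpha s_L}\asymp n^{-b},\qquad2^{-(1-\alpha)s_1}\le n^{-1-\varepsilon},
\end{equation}
and in case (ii) also
\begin{equation}\label{eq:scales2}
2^{-(1-\alpha)(s_1-s_L)}\lesssim n^{-1-\varepsilon}.
\end{equation}

\emph{Step 2: the activation.} We choose powers of four $4=N_0<N_1<N_2<\cdots$ and, for $i\ge1$, let $k_i$ be the value of $s_L$ for the width $N_i$. Each $N_i$ is taken so large that the $k_i$ increase, that
\begin{equation}\label{eq:sparse}
\sum_{1\le j<i}2^{k_j}\le\log N_i,
\end{equation}
and that the relevant requirement below is met.
\begin{itemize}
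\item In case (i), the integers $R_i=\lceil2\sqrt{K_1\log N_i}\,\rceil$ increase strictly. We put $I_i=[R_i,R_i+1]$ and fix a positive integer $A$ with $A^2\ge8K_1/\varepsilon$.
\item In case (ii), $N_{i-1}^2\le\min\{2^{k_i},N_i^{\varepsilon/2}\}$. We put $I_i=[N_{i-1}^{-2},2N_{i-1}^{-2}]$ and $A=1$.
\end{itemize}
In both cases the intervals $I_i$ have disjoint interiors, length at most one, and endpoints in $\Lambda_{k_i}$. Define
\[
\sigma=A+\sum_{i\ge1}\omega_{k_i}\one_{I_i}.
\]
Equivalently, $\sigma=A+\mathsf c(\dist(\cdot,E))$, where $E$ is the complement of $\bigcup_i(I_i\setminus\Lambda_{k_i})$. So $\sigma\in C_b^\alpha$ and $A\le\sigma\le A+1$. In case (ii), $\sigma$ is constant outside $[0,1]$. By \textbf{Lemma \ref{lem:teeth}}(b),
\begin{equation}\label{eq:latt}
\sigma(\Lambda_s)\subset\Lambda_{\lfloor\alpha s\rfloor}\qquad\text{for every integer }s\ge0 .
\end{equation}

From now on all hidden widths equal $n=N_i=4^m$, with $i$ large. Constants do not depend on $i$.

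\emph{Step 3: the network stays on lattices.} Let $\mathcal A$ be the event that all $n$ activations of the first layer lie in $\Lambda_{\lfloor\alpha s_1\rfloor}$. A neuron can violate this only if it falls in some $I_j$. Its law $\Ncal_{K_1}$ has a bounded density, and we bound the probability of a violation as follows.
\begin{itemize}
\item The intervals with $j<i$ contribute $O(n^{-1-\varepsilon}\log n)$, by \textbf{Lemma \ref{lem:teeth}}(c), \eqref{eq:scales} and \eqref{eq:sparse}.
\item In case (i), the intervals with $j\ge i$ contribute at most $e^{-R_i^2/(2K_1)}\le n^{-2}$.
\item In case (ii), $I_i$ contributes $O(n^{-1-\varepsilon})$, by \textbf{Lemma \ref{lem:teeth}}(c) and \eqref{eq:scales2}. The intervals with $j>i$ lie in $[0,2n^{-2}]$ and contribute $O(n^{-2})$.
\end{itemize}
A union bound gives $\P(\mathcal A^c)\lesssim n^{-\varepsilon}\log n$.

The weights after the first layer are $\pm2^{-m}$. On $\mathcal A$, the coordinates of $z^{(2)}$ therefore lie in $\Lambda_{s_2}$. By \eqref{eq:latt} and induction, those of $z^{(\ell)}$ lie in $\Lambda_{s_\ell}$ for $2\le\ell\le L$. In particular $z_1^{(L)}\in\Lambda_{k_i}$ on $\mathcal A$.

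\emph{Step 4: the output variance is too small.} Write $\sigma^2=f+g$, where
\[
f=\Bigl(A+\sum_{j<i}\omega_{k_j}\one_{I_j}\Bigr)^2,\qquad g=\sum_{j\ge i}\bigl(2A\omega_{k_j}+\omega_{k_j}^2\bigr)\one_{I_j}.
\]
By \textbf{Lemma \ref{lem:teeth}}(a) and \eqref{eq:scales}, $0\le g\lesssim n^{-b}$ and $g$ vanishes on $\Lambda_{k_i}$. Step 3 gives
\begin{equation}\label{eq:g1}
\E g(z_1^{(L)})\lesssim n^{-b-\varepsilon}\log n .
\end{equation}

Since $L\ge2$, we have $A^2\le K_L\le(A+1)^2$. In case (i), $(R_i+1)^2\le8K_1\log n+8$, so the density of $\Ncal_{K_L}$ on $I_i$ is at least a constant times $n^{-4K_1/A^2}\ge n^{-\varepsilon/2}$. In case (ii), this density is bounded below on $I_i$, and $|I_i|\ge n^{-\varepsilon/2}$. In both cases \textbf{Lemma \ref{lem:teeth}}(a) gives
\begin{equation}\label{eq:g2}
\Ncal_{K_L}(g)\gtrsim n^{-b-\varepsilon/2}.
\end{equation}

To handle $f$, apply \textbf{Theorem \ref{thm:tech}} and \textbf{Lemma \ref{lem:var}} to the first $L-1$ layers. They give $\|q_L-K_L\|\lesssim n^{-r}$. Since $1\le\sigma\le A+1$, the Berry--Esseen theorem bounds the Kolmogorov distance between $\nu_L$ and $\Ncal_{q_L}$ by $Cn^{-1/2}$. The distance between $\Ncal_{q_L}$ and $\Ncal_{K_L}$ is at most $C|q_L-K_L|$. So the law of $z_1^{(L)}$ is within Kolmogorov distance $Cn^{-r}$ of $\Ncal_{K_L}$. By \eqref{eq:sparse}, $\TV(f)\lesssim\log n$, and integration by parts gives
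\begin{equation}\label{eq:f}
|\E f(z_1^{(L)})-\Ncal_{K_L}(f)|\lesssim n^{-r}\log n .
\end{equation}
By \eqref{eq:eps}, the bounds \eqref{eq:g1} and \eqref{eq:f} are of smaller order than \eqref{eq:g2}. Therefore, for large $i$,
\[
K_{L+1}-\E q_{L+1}=\Ncal_{K_L}(\sigma^2)-\E\bigl[\sigma(z_1^{(L)})^2\bigr]\gtrsim n^{-b-\varepsilon/2}.
\]

\emph{Step 5: conclusion.} By \eqref{eq:last} with $p=1$, and then by convexity,
\begin{align*}
\E\cos z_1^{(L+1)}&\ge\E e^{-q_{L+1}/2}-Cn^{-1/2}\\
&\ge e^{-K_{L+1}/2}\Bigl(1+\frac{K_{L+1}-\E q_{L+1}}2\Bigr)-Cn^{-1/2}.
\end{align*}
We have $\E\cos\Zcal_1^{(L+1)}=e^{-K_{L+1}/2}$, and by \textbf{Remark \ref{rem:gauss}} the quantity $\E\cos\tilde z_1^{(L+1)}$ differs from this by $O(n^{-1/2})$. Since $b+\varepsilon/2<\beta<1/2$, both inequalities in \eqref{eq:lower} hold for all large $i$.
\end{proof}

\begin{proof}[Proof of \textbf{Corollary \ref{cor}}]
From \eqref{eq:beta},
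\[
\beta_L\ge\tfrac12\iff\alpha^L+2\alpha\ge1,\qquad\beta_L^*\ge\tfrac12\iff\alpha^{L-1}+2\alpha\ge1 .
\]
If (c) holds, \textbf{Theorem \ref{thm:upper}} with $p=1$, applied to both networks, gives (b). Clearly (b) implies (a). If (c) fails, choose $\beta\in(\beta_L,1/2)$. Then \textbf{Theorem \ref{thm:lower}}(i) contradicts (a) for $F(z)=\cos z_1$. The tame case follows in the same way from the second parts of the two theorems.
\end{proof}

\appendix
\section{Proof of \textbf{Lemma \ref{lem:smooth}}}\label{app}

For (a), let $h=(\rho-\Ncal_q)\star\chi_{2R}$. Since $\chi$ is even, $(\rho-\Ncal_q)(g)=\int gh$. We have $\hat h(t)=\Gamma(t)\hat\chi(t/(2R))$, so Fourier inversion gives $\|h\|_\infty\le CX(2R)$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|h\|_{L^1}\le\sqrt\pi\,\bigl\|(1+z^2)^{1/2}h\bigr\|_{L^2}\le C\bigl(\|\hat h\|_{L^2}+\|\hat h'\|_{L^2}\bigr)\le CX(2R).
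\]
These two bounds prove (a).

For (b) we use Selberg's functions \cite{Vaaler}. For every bounded interval $I$ and every $R>0$ there are continuous integrable functions $P_-\le\one_I\le P_+$, with Fourier transforms supported in $[-R,R]$, such that $\int|P_\pm-\one_I|=2\pi/R$. Fourier inversion gives
\[
|(\rho-\Ncal_q)(P_\pm)|\le\frac{\|P_\pm\|_{L^1}}{2\pi}\int_{-R}^R|\Gamma|\le\Bigl(\frac{|I|}{2\pi}+\frac1R\Bigr)X(R).
\]
The density of $\Ncal_q$ is at most $(2\pi q_*)^{-1/2}$, so $|\Ncal_q(P_\pm)-\Ncal_q(I)|\le C/R$. Since $\rho(P_-)\le\rho(I)\le\rho(P_+)$, part (b) follows.\qed

\end{document}
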